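# Basis Pursuit and Orthogonal Matching Pursuit for Subspace-preserving Recovery: Higher-order Conditions and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a signal lie in a $d$-dimensional subspace of $\mathbb R^D$ spanned by some, possibly dependent, atoms of a dictionary (the inliers). Robinson, Vidal and You showed that Basis Pursuit (BP) and Orthogonal Matching Pursuit (OMP) represent it by inliers alone if their covering radius $\gamma_0$ is smaller than the angle from every other atom (outlier) to certain points of the subspace. We show that their conditions are the case $k=1$ of conditions that average over $k$ outliers and allow OMP to make wrong selections. For arbitrary inliers and an arbitrary, randomly rotated configuration of $N_-$ outliers, both algorithms then recover every signal in the subspace once $D\cos^2\gamma_0\ge(2+\varepsilon)\log N_-$, provided $D$ exceeds a bound nearly linear in $d$. The constant 2 is optimal. For well-distributed inliers this lowers the required dimension from quadratic to linear in $d$, up to logarithms. No incoherence or restricted isometry is assumed.

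## 1. Introduction

Sparse methods for classification [W] and clustering [EV] express a data point as a combination of other data points. They work when only points from the same subspace are used. Since points in a subspace may be dependent or nearly equal, the usual assumptions of compressive sensing do not apply. Robinson, Vidal and You [RVY] therefore gave geometric recovery conditions, based on the covering radius and the angular distance.

### 1.1. Motivation

A single badly placed outlier violates the conditions of [RVY]. For this reason they can cover all signals in a randomly oriented subspace only when $D$ is roughly $d^2$ or larger. Yet OMP can select an outlier and later give it a zero coefficient, as noted in [RVY] and, for independent subspaces, in [YRV]. To exploit this we must bound the number of wrong selections without any conditioning assumption on the atoms.

### 1.2. Problems studied

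Let $\mathcal A=\mathcal A_0\cup\mathcal A_-$ consist of unit vectors in $\mathbb R^D$. The $N_0$ *inliers* $\mathcal A_0$ span a subspace $\mathcal S_0$ of dimension $d$, and the $N_-\ge1$ *outliers* $\mathcal A_-$ lie outside it. The corresponding matrices are $A,A_0,A_-$. A solution of $Ac=b$ is *subspace-preserving* if it is supported on inliers.

BP *succeeds* at $0\ne b\in\mathcal S_0$ if all its minimizers are subspace-preserving, and OMP succeeds if its output is. *Instance recovery* is success at a given $b$. *Universal recovery* is success at every $b$.

The covering radius $\gamma_0$ of $\pm\mathcal A_0$ is given by
$$r_0:=\cos\gamma_0=\min\{\|A_0^\top v\|_\infty: v\in\mathcal S_0,\ \|v\|=1\}.$$
The *dual points* $\mathcal D(A_0)$ are the vertices of the polytope $\{v\in\mathcal S_0:\|A_0^\top v\|_\infty\le1\}$. The face of this polytope that maximizes $\langle v,b\rangle$ is denoted $\mathcal D(A_0,b)$.

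### 1.3. Paper contributions

- **Conditions of order $k$.** We extend all four geometric conditions in the main theorem of [RVY] to every order $k$, with the best constant for BP.
- **A chain condition.** We bound the number of wrong selections of OMP using only $\gamma_0$ and angles between inliers and outliers.
- **A sharp threshold.** We locate the threshold for universal recovery with random outliers, in a range where the conditions of order one fail.

For BP, necessary and sufficient conditions are known [EV, RVY, K], and ours are geometric criteria that imply them. For random dictionaries, a BP bound like ours can also be obtained from those conditions and Gordon's escape theorem [Go]. The main advance concerns OMP.

The universal guarantee of [YV] for random dictionaries assumes $d\le\sqrt{D/2}$. The nearly linear bounds of [SC, YRV] cover the finitely many data points, not the whole subspace.

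The idea of giving OMP extra iterations comes from Zhang [Z], who assumes restricted isometry. Livshitz and Temlyakov [LT] weaken that assumption, but still require partial sums of a representation to keep an angle from spans of other atoms, inliers included. Makurin et al. [M] allow coherent dictionaries, with signals supported on an incoherent subdictionary. We need no such hypothesis.

### 1.4. Major results

Let $\theta_k$ be the smallest angle between $\mathcal S_0$ and a span of at most $k$ outliers. Note that $\theta_1>0$ always. Three further quantities are defined in Sections 2 and 3:

- $\mu_k$ is an averaged coherence between $k$ outliers and a point of $\mathcal S_0$, or all of $\mathcal S_0$.
- $\nu_k(b)$ is an averaged coherence between $k$ outliers and residuals of $b$.
- $\Lambda_k^2$ is the largest sum of squared cosines between new inliers and new outliers along a growing chain of atoms.

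**Theorem 1.1.** *Let $k\ge1$ satisfy $\theta_k>0$.*

*(i) (Instance recovery) BP and OMP succeed at $b$ if, respectively,*
$$r_0>\mu_k(v)\quad\text{for some }v\in\mathcal D(A_0,b),\tag{G-IDC$_k$}$$
$$r_0>\nu_k(b).\tag{G-IRC$_k$}$$

*(ii) (Universal recovery) BP succeeds at every $b$ if*
$$r_0>\mu_k(v)\quad\text{for all }v\in\mathcal D(A_0),\tag{G-UDC$_k$}$$
*which holds whenever $\sqrt k\cos\gamma_0>\cot\theta_k$. Both BP and OMP succeed at every $b$ if either*
$$r_0>\mu_k(\mathcal S_0),\quad\text{or}\tag{G-USC$_k$}$$
$$\sqrt k\,r_0\sin^2\theta_k>9\Lambda_k.\tag{G-UCC$_k$}$$

*In each assertion about OMP, fewer than $k$ outliers are selected.*

For $k=1$, the first four conditions are exactly the G-IDC, G-IRC, G-UDC and G-USC of [RVY]. Their weakest universal condition for OMP is implied by the last two of these, and reads
$$\|A_-^\top v\|_\infty<\|A_0^\top v\|_\infty\quad\text{for all }0\ne v\in\mathcal S_0.\tag{URC}$$

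The next theorem measures the gain from taking $k>1$. Its model includes independent uniform outliers, arbitrary points on randomly rotated subspaces, and a single random rotation of any fixed configuration.

**Theorem 1.2.** *Fix any $\mathcal A_0$, and let the joint law of the outliers be invariant under orthogonal maps. For each $\varepsilon\in(0,1)$ there is $C$, depending only on $\varepsilon$, such that the following hold.*

*(i) Suppose that $N_-\ge C$, $D\ge C(d\log(2N_0)+\log N_-)$ and*
$$D\cos^2\gamma_0\ge(2+\varepsilon)\log N_-.$$
*With probability at least $1-e^{-D/C}$, for a suitable $k$ with $\theta_k>0$, the G-UDC$_k$ holds and the G-IRC$_k$ holds for every $b$. Thus BP and OMP both achieve universal recovery. With $81(2+\varepsilon)$ in place of $2+\varepsilon$, the G-UCC$_k$ holds too.*

*(ii) Suppose that the outliers are independent, $C\log(N_0D)\le\log N_-\le D/C$ and*
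$$D\cos^2\gamma_0\le(2-\varepsilon)\log N_-.$$
*Then there is a $b$ at which BP and OMP both fail with probability at least $1-2/D$.*

*(iii) If $d\ge2$ and $D\le d^2/(16\log N_0)$, then the URC, G-UDC and G-USC fail with probability at least $1-10/d$.*

For example, let $r_0^2\ge c/d$ and let the dictionary have polynomial size. The bound on $r_0$ holds for any $\mathcal A_0$ containing an orthonormal basis of $\mathcal S_0$, whatever else it contains. The universal geometric conditions of [RVY] then need $D\gtrsim d^2/\log d$, while ours hold for $D\gtrsim d\log d$.

### 1.5. Paper outline

Section 2 introduces the geometric quantities. Sections 3 and 4 prove Theorem 1.1 and examine its sharpness. Section 5 proves Theorem 1.2, and Section 6 concludes.

## 2. Background Material

We write $P_0$ and $P_0^\perp$ for the orthogonal projections onto $\mathcal S_0$ and its complement, and $P_W$ and $P_W^\perp$ for those associated with $\operatorname{span}W$. The letters $I$ and $O$ denote sets of inliers and of outliers. A maximum over the empty set is zero. In Sections 2–4, $k$ satisfies $\theta_k>0$.

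### 2.1. Geometric characterization of the dictionary

The definition of $r_0$ gives
$$\|A_0^\top v\|_\infty\ge r_0\|P_0v\|\qquad(v\in\mathbb R^D).\tag{2.1}$$
In particular, dual points have norm at most $1/r_0$.

For subspaces $V,E$, let $\cos\theta(V,E)$ be the maximum of $|\langle x,y\rangle|$ over $x\in V$ and $y\in E$ of norm at most one. Thus $\theta_k=\min_{|O|\le k}\theta(\mathcal S_0,\operatorname{span}O)$.

If $|O|\le k$, then $P_0^\perp$ is injective on $\operatorname{span}O$. Hence for each $p\in\mathcal S_0$ there is a unique $T_Op\in P_0^\perp\operatorname{span}O$ such that
$$p+T_Op\perp O.$$
The linear map $T_O$ is minus the adjoint of $P_0^\perp x\mapsto P_0x$, where $x\in\operatorname{span}O$. Its singular values are therefore the cotangents of the principal angles between $\mathcal S_0$ and $\operatorname{span}O$, and $\|T_O\|\le\cot\theta_k$.

**Definition 2.1 (coherence of order $k$).** Put $m(O)=\sum_{a\in O}\|P_0^\perp a\|^{-2}\ge|O|$. For $0\ne v\in\mathcal S_0$, define
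$$\mu_k(v)=\max_{|O|=k}\frac{\|T_Ov\|}{\|v\|\sqrt{m(O)}},\qquad \mu_k(\mathcal S_0)=\max_{|O|=k}\frac{\|T_O\|_F}{\sqrt{m(O)}}.$$

Since $\|T_{\{a\}}v\|=|\langle a,v\rangle|/\|P_0^\perp a\|$, we have $\mu_1(v)=\|A_-^\top v\|_\infty/\|v\|$ and $\mu_1(\mathcal S_0)=\cos\theta_1$. These are the coherences used in [RVY].

**Lemma 2.2.** *Let $O'=O\cup\{a\}$ have at most $k$ elements, and put $\Delta=T_{O'}-T_O$. For $p\in\mathcal S_0$,*
$$\|T_{O'}p\|^2=\|T_Op\|^2+\|\Delta p\|^2,\qquad |\langle a,p+T_Op\rangle|\le\|P_0^\perp a\|\,\|\Delta p\|.$$

*Proof.* The vector $\Delta p$ is orthogonal to $\mathcal S_0$ and to $O$, hence to $T_Op$. Also, $\langle a,p+T_Op\rangle=-\langle a,\Delta p\rangle=-\langle P_0^\perp a,\Delta p\rangle$. ∎

**Lemma 2.3.** *Let $b\in\mathcal S_0$, $|O|\le k$ and $v=P_{I\cup O}^\perp b$. Then*
$$v=P_0v+T_OP_0v,\qquad \|P_0v\|\ge\sin\theta_k\|v\|,\qquad \|v\|\ge\sin\theta_k\|P_I^\perp b\|.$$

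*Proof.* Write $v=x-y$ with $x\in b+\operatorname{span}I\subseteq\mathcal S_0$ and $y\in\operatorname{span}O$. Then $P_0^\perp v\in P_0^\perp\operatorname{span}O$ and $v\perp O$, which gives the first claim. The second follows from $\|T_O\|\le\cot\theta_k$. Finally, $\|x-y\|\ge\sin\theta_k\|x\|\ge\sin\theta_k\|P_I^\perp b\|$. ∎

**Definition 2.4 (chains).** Let $\theta(I,O\mid W)=\theta(P_W^\perp\operatorname{span}I,\ P_W^\perp\operatorname{span}O)$. A *chain* is a sequence $W_0\subseteq\dots\subseteq W_L$ of linearly independent sets of atoms, with at most $k$ outliers in $W_L$. If $I_i$ and $O_i$ are the inliers and outliers in $W_i\setminus W_{i-1}$, set
$$\Lambda_k^2=\max_{\text{chains}}\ \sum_{i=1}^L\cos^2\theta(I_i,O_i\mid W_{i-1}).$$

Chains with one link show that $\Lambda_k\ge\cos\theta_k$.

### 2.2. Overview of BP and OMP

BP minimizes $\|c\|_1$ subject to $Ac=b$. We use the tight instance dual condition of [RVY], which states that BP succeeds at $b$ if and only if
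$$\|A_-^\top z\|_\infty<1\quad\text{for some }z\in\mathcal D(A_0,b)+\mathcal S_0^\perp.\tag{2.2}$$

OMP starts with $W=\emptyset$. While $v=P_W^\perp b$ is nonzero, it adds to $W$ an atom maximizing $|\langle a,v\rangle|$, breaking ties by smallest index. It returns the coefficients of $b$ in $W$. The selected atoms are linearly independent.

**Lemma 2.5.** *If OMP selects at most $k$ outliers, then it succeeds.*

*Proof.* The outlier part of the final representation lies in $\mathcal S_0$, so it is zero because $\theta_k>0$. By independence, its coefficients vanish. ∎

## 3. Instance Recovery Conditions

### 3.1. Instance recovery condition for BP

We correct a dual point one violated constraint at a time. The energy count is in the spirit of the classical analysis of greedy approximation [DT].

**Theorem 3.1 (G-IDC$_k$).** *If $r_0>\mu_k(v)$ for some $v\in\mathcal D(A_0,b)$, then BP succeeds at $b$.*

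*Proof.* Suppose that (2.2) fails. Starting from $O_0=\emptyset$, for $i=1,\dots,k$ choose an outlier $w_i$ with $|\langle w_i,v+T_{O_{i-1}}v\rangle|\ge1$, and put $O_i=O_{i-1}\cup\{w_i\}$. The $w_i$ are distinct, since $v+T_{O_{i-1}}v\perp O_{i-1}$.

By Lemma 2.2, step $i$ increases $\|T_Ov\|^2$ by at least $\|P_0^\perp w_i\|^{-2}$. Thus $\|T_{O_k}v\|^2\ge m(O_k)$. This gives $\mu_k(v)\ge1/\|v\|\ge r_0$, a contradiction. ∎

### 3.2. Instance recovery condition for OMP

The residual points of [RVY] come from running OMP on the inliers alone. We allow $k$ outliers to be inserted into that run.

**Definition 3.2 (paths).** A *$k$-path* for $b$ is a linearly independent list of atoms $(a_1,\dots,a_n)$ with three properties:

- It contains exactly $k$ outliers, one of which is $a_n$.
- The residuals $v_t=P^\perp_{\{a_1,\dots,a_t\}}b$ are nonzero for $0\le t<n$.
- Each inlier $a_t$ is the atom that OMP would choose from $\mathcal A_0$ for the residual $v_{t-1}$.

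Set
$$\nu_k(b)^2=\max_{k\text{-paths}}\ \frac1k\sum_{t:\,a_t\in\mathcal A_-}\frac{\langle a_t,v_{t-1}\rangle^2}{\|P_0v_{t-1}\|^2}.$$

The denominators are positive by Lemma 2.3. The number $\nu_1(b)$ is the coherence between the outliers and the residual points of [RVY].

**Theorem 3.3 (G-IRC$_k$).** *If $r_0>\nu_k(b)$, then OMP selects fewer than $k$ outliers and succeeds at $b$.*

*Proof.* If OMP selects $k$ outliers, its run up to the $k$th one is a $k$-path. At each outlier, the selection rule and (2.1) give $|\langle a_t,v_{t-1}\rangle|\ge r_0\|P_0v_{t-1}\|$. Hence $\nu_k(b)\ge r_0$, a contradiction. Now apply Lemma 2.5. ∎

The two proofs remain valid with $r_0$ replaced by $1/\|v\|$ and $r_0\|P_0v_{t-1}\|$ replaced by $\|A_0^\top v_{t-1}\|_\infty$, respectively. For $k=1$, these versions recover the remaining sufficient conditions of [RVY], including the URC.

## 4. Universal Recovery Conditions

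### 4.1. Universal recovery conditions for BP

**Theorem 4.1 (G-UDC$_k$).** *The G-UDC$_k$ implies universal recovery by BP. It follows from each of the G-USC$_k$, the G-UCC$_k$ and the inequality $\sqrt k\,r_0>\cot\theta_k$.*

*Proof.* Every face $\mathcal D(A_0,b)$ contains a vertex, so Theorem 3.1 applies. The implications follow from $\mu_k(v)\le\mu_k(\mathcal S_0)$ and
$$\sqrt k\,\mu_k(v)\le\cot\theta_k\le\Lambda_k/\sin^2\theta_k.\qquad∎$$

### 4.2. Universal recovery conditions for OMP

#### 4.2.1. A condition on principal angles

**Theorem 4.2 (G-USC$_k$).** *If $r_0>\mu_k(\mathcal S_0)$, then for every $b$, OMP selects fewer than $k$ outliers and succeeds.*

*Proof.* Suppose that $w_1,\dots,w_k$ are the first outliers selected, and put $O_i=\{w_1,\dots,w_i\}$. By Lemma 2.3, the residual when $w_i$ is chosen is $p+T_{O_{i-1}}p$ for some $0\ne p\in\mathcal S_0$. By (2.1) and Lemma 2.2,
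$$r_0\|p\|\le\|P_0^\perp w_i\|\,\|(T_{O_i}-T_{O_{i-1}})p\|.$$
Summing the identity of Lemma 2.2 over an orthonormal basis of $\mathcal S_0$ gives
$$\|T_{O_k}\|_F^2=\sum_i\|T_{O_i}-T_{O_{i-1}}\|_F^2\ge r_0^2\,m(O_k),$$
a contradiction. Now apply Lemma 2.5. ∎

#### 4.2.2. A condition on chains

The G-USC$_k$ counts all principal angles. The chain condition counts only one angle per link, which is what removes a factor $d$ for random dictionaries.

**Theorem 4.3 (Geometric Universal Chain Condition, G-UCC$_k$).** *For every $0\ne b\in\mathcal S_0$,*
$$\nu_k(b)\le\frac{9\Lambda_k}{\sqrt k\sin^2\theta_k}.$$
*Hence the G-UCC$_k$ implies the G-IRC$_k$ for every $b$.*

For a $k$-path, let $q_t$ be its orthonormal Gram–Schmidt vectors, put $f_t=\|v_t\|^2$, and define
$$\Psi^2=\sum_{t:\,a_t\in\mathcal A_-}\frac{\langle q_t,v_{t-1}\rangle^2}{\|v_{t-1}\|^2}=\sum_{t:\,a_t\in\mathcal A_-}\frac{f_{t-1}-f_t}{f_{t-1}}.$$
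Since $|\langle a_t,v_{t-1}\rangle|\le|\langle q_t,v_{t-1}\rangle|$, Lemma 2.3 gives
$$\nu_k(b)\le\max_{k\text{-paths}}\frac{\Psi}{\sqrt k\sin\theta_k}.\tag{4.1}$$

Outliers placed after a basis of inliers cannot reduce the residual. We will bound $\Psi$ by moving all inliers to the front, and the next lemma gives the cost of one move. Write
$$f(W)=\|P_W^\perp b\|^2,\qquad g(X\mid W)=\sqrt{f(W)-f(W\cup X)}.$$

**Lemma 4.4 (exchange).** *For all $W,I,O$,*
$$g(O\mid W)\le g(O\mid W\cup I)+\cos\theta(I,O\mid W)\,g(I\mid W).$$

*Proof.* Put $v=P_W^\perp b$, $V=P_W^\perp\operatorname{span}I$, $E=P_W^\perp\operatorname{span}O$ and $v'=v-P_Vv$. Then
$$\|P_Ev\|\le\|P_Ev'\|+\|P_EP_Vv\|\le\|P_{V+E}v'\|+\cos\theta(V,E)\|P_Vv\|.$$
Here $\|P_Ev\|=g(O\mid W)$, $\|P_{V+E}v'\|=g(O\mid W\cup I)$ and $\|P_Vv\|=g(I\mid W)$. ∎

We organize the moves by repeatedly halving the energy rather than the number of atoms. This device is borrowed from Christ and Kiselev [CK].

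*Proof of Theorem 4.3.* Fix a $k$-path and normalize $\|b\|=1$. Put $\tau_t=f_t$ if $a_t$ is an inlier, and $\tau_t=f_{t-1}$ if it is an outlier. Then $f_t\le\tau_t\le f_{t-1}$, and $(\tau_t)$ is a nonincreasing sequence in $(0,1]$.

For $\ell,j\ge0$, split $(2^{-\ell-1},2^{-\ell}]$ into $2^j$ equal half-open intervals. A *block* of scale $\ell$ and depth $j$ is the set $J$, if nonempty, of all $t$ with $\tau_t$ in one such interval. The blocks of depth $j$ partition the path into consecutive pieces. Let $I_J,O_J$ be the inliers and outliers in $J$, and let $W_J$ be the atoms preceding $J$. Define
$$E_j^2=\sum_{J\text{ of depth }j}2^{\ell(J)}\,g(O_J\mid W_J\cup I_J)^2.$$

*Step 1: $\Psi\le\sqrt2E_j$ for large $j$.* For large $j$, the sequence $\tau_t$ takes a single value $\tau>2^{-\ell(J)-1}$ on each block $J$. We have $f(W_J\cup I_J)\ge\tau$. Indeed, if $a_s$ is the last inlier of $J$, the left side is at least $f_s=\tau$. If $J$ has no inlier, it equals $\tau$.

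Telescoping from the first outlier of $J$, if there is one, gives
$$\sum_{a_t\in O_J}(f_{t-1}-f_t)\le\tau-f(W_J\cup I_J\cup O_J)\le g(O_J\mid W_J\cup I_J)^2.$$
Each of these outliers has $f_{t-1}=\tau$. Dividing by $\tau$ and summing over blocks proves the claim.

*Step 2: $E_{j+1}\le E_j+2^{-(j+1)/2}\Lambda_k$.* A block $J$ of depth $j$ splits into an earlier part $I'\cup O'$ and a later part $I''\cup O''$, one of which may be empty. Its contribution to $E_{j+1}^2$ is $2^{\ell(J)}(x^2+z^2)$, and its contribution to $E_j^2$ is $2^{\ell(J)}(y^2+z^2)$, where
$$x=g(O'\mid W_J\cup I'),\quad y=g(O'\mid W_J\cup I_J),\quad z=g(O''\mid W_J\cup I_J\cup O').$$
Lemma 4.4 gives
$$x\le y+c_J\,g(I''\mid W_J\cup I'),\qquad c_J=\cos\theta(I'',O'\mid W_J\cup I').$$

If $O'$ or $I''$ is empty, then $c_J=0$. Otherwise, let $a_t$ be the first atom of $O'$ and $a_s$ the last atom of $I''$. Then $f(W_J\cup I')\le f_{t-1}=\tau_t$ and $f(W_J\cup I_J)\ge f_s=\tau_s$. Therefore
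$$g(I''\mid W_J\cup I')^2\le\tau_t-\tau_s\le2^{-\ell(J)-j-1}.$$
Minkowski's inequality yields $E_{j+1}\le E_j+2^{-(j+1)/2}(\sum_Jc_J^2)^{1/2}$. The sets $W_J\cup I'\subseteq W_J\cup I_J\cup O'$, listed in the order of the blocks, form a chain. Hence $\sum_Jc_J^2\le\Lambda_k^2$.

*Step 3: $E_0\le(2+\sqrt2)\Lambda_k/\sin\theta_k$.* List the blocks of depth zero as $I_i\cup O_i$, $1\le i\le L$, with scales $\ell_1<\dots<\ell_L$. Choose inliers $I_{L+1}$ that complete those of the path to a basis of $\mathcal S_0$, and put $I_i=\emptyset$ for $i>L+1$. With subscripts $<i$ and $\le i$ denoting unions, define
$$F_s^2=\sum_{i=1}^L2^{\ell_i}\,g(O_i\mid O_{<i}\cup I_{\le i+s})^2.$$
Then $F_0=E_0$ and $F_L=0$.

Apply Lemma 4.4 with $O=O_i$, $W=O_{<i}\cup I_{\le i+s}$ and $I=I_{i+s+1}$. We have $g(I\mid W)^2\le f(I_{\le i+s})$, which vanishes if $i+s>L$. Otherwise Lemma 2.3 gives
$$f(I_{\le i+s})\le\frac{f(I_{\le i+s}\cup O_{\le i+s})}{\sin^2\theta_k}\le\frac{2^{-\ell_{i+s}}}{\sin^2\theta_k}\le\frac{2^{-\ell_i-s}}{\sin^2\theta_k}.$$
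For fixed $s$, the sets $O_{\le i}\cup I_{\le i+s+1}$, $0\le i\le L$, are linearly independent because $\theta_k>0$. They form a chain whose angles are the ones just used. By Minkowski's inequality,
$$F_s\le F_{s+1}+2^{-s/2}\Lambda_k/\sin\theta_k.$$
Summing over $s$ proves the claim.

Since $\sum_{j\ge0}2^{-(j+1)/2}=1+\sqrt2$, the three steps give
$$\Psi\le\sqrt2(3+2\sqrt2)\Lambda_k/\sin\theta_k\le9\Lambda_k/\sin\theta_k.$$
The theorem follows from (4.1). ∎

This completes the proof of Theorem 1.1.

### 4.3. Comparison of BP and OMP

At order one, the G-UDC guarantees recovery by both algorithms [RVY]. At higher order it is sharp for BP but insufficient for OMP, even with an arbitrarily large margin. In particular, $\Lambda_k$ cannot be replaced by $\cos\theta_k$ in the G-UCC$_k$.

**Proposition 4.5.** *Let $k\ge1$.*

*(i) For every $\lambda<1$ there is a dictionary with $\theta_k>0$, $r_0>\lambda\mu_k(\mathcal S_0)$ and $\sqrt k\,r_0>\lambda\cot\theta_k$ on which BP fails at some $b$.*

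*(ii) There is a dictionary with $\cot\theta_k<\sqrt{20}\,r_0$ on which OMP fails at some $b$.*

*Proof.* (i) Take the inliers $re_1\pm\sqrt{1-r^2}\,e_2$ with $0<r\le2^{-1/2}$, so that $r_0=r$. Take $n>k$ outliers $re_1+\sqrt{1-r^2}\,s_i$, where the unit vectors $s_i$ form a centered regular simplex in $\mathcal S_0^\perp$.

The signal $b=re_1$ is the average of the outliers. This representation is optimal for BP, since $\langle a,e_1/r\rangle=1$ for every atom. For $|O|=k$, we have $T_Oe_2=0$ and
$$T_Oe_1=-\frac r{\sqrt{1-r^2}}\,\frac{n-1}{n-k}\sum_{i\in O}s_i.$$
Hence $\mu_k(\mathcal S_0)^2=r^2\frac{n-1}{n-k}$ and $\cot^2\theta_k=\frac{kr^2}{1-r^2}\frac{n-1}{n-k}$. Take $n$ large and $r$ small.

(ii) Let $n\ge\max(100,4k)$ and $\rho=n^{-1/2}$. Let $e_0,\dots,e_n,h_1,\dots,h_{n-1}$ be orthonormal, and put $h_n=(h_1+\dots+h_{n-1})/\sqrt{n-1}$. The inliers are
$$e_0,\qquad a_j=\sqrt{1-4\rho^2}\,e_0+2\rho e_j\ \ (1\le j\le n),\qquad \rho(\pm e_1\pm\dots\pm e_n).$$
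The outliers are $w_j=3\rho e_j+\sqrt{1-9\rho^2}\,h_j$ for $1\le j\le n$.

The atom $e_0$ and the sign vectors give $r_0^2\ge1/(n+1)$. The Gram matrix of any $k$ of the $h_j$ has smallest eigenvalue at least $1-\sqrt{(k-1)/(n-1)}\ge1/2$. Therefore
$$\cot^2\theta_k\le\frac{18\rho^2}{1-9\rho^2}=\frac{18}{n-9}<20r_0^2.$$

Run OMP on $b=\sum_{j=0}^n\eta^je_j$ with $\eta>0$ sufficiently small. It first selects $e_0$. Suppose that the selected atoms span $e_0,\dots,e_{j-1},h_1,\dots,h_{j-1}$. The residual is $\eta^j(e_j+O(\eta))$, so OMP selects $w_j$.

If $j<n$, the next residual is $\eta^j(e_j-3\rho w_j+O(\eta))$. In units of $(1-9\rho^2)\eta^j$ and up to $O(\eta)$, its absolute inner products are $2\rho$ with $a_j$, $\rho$ with the sign vectors, $3\rho/\sqrt{n-1}$ with $w_n$, and zero with all other atoms. So OMP selects $a_j$, and the supposition holds for $j+1$.

For $j=n$, the vector $h_n$ is already in the span, so selecting $w_n$ makes the residual zero. No other selected atom has an $e_n$ component. Thus $w_n$ receives a nonzero coefficient. ∎

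## 5. Recovery with Random Outliers

We use the following standard facts [DS, B].

- A $p\times q$ standard Gaussian matrix $X$ has $\mathbb E\|X\|\le\sqrt p+\sqrt q$. If $p\ge q$, then $\mathbb E\sigma_{\min}(X)\ge\sqrt p-\sqrt q$.
- A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- If $a$ is uniform on the unit sphere of $\mathbb R^p$ and $\|x\|\le1$, then $\mathbb P(|\langle a,x\rangle|>\kappa)\le2e^{-p\kappa^2/2}$. We call this the cap bound.

### 5.1. A sufficient condition

**Lemma 5.1.** *For $0<\eta\le1/50$ there is $C_1=C_1(\eta)$ with the following property. In the model of Theorem 1.2, let $N_-\ge C_1$ and*
$$C_1d\log(2N_0)\le k\log N_-\le D/C_1.$$
*With probability at least $1-N_-^{-\eta k}$, we have $\theta_k>0$ and*
$$\max\Big\{\frac{\Lambda_k}{\sqrt k\sin^2\theta_k},\ \sup_b\nu_k(b)\Big\}\le(1+5\eta)\sqrt{\frac{2\log N_-}D}.$$

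*Proof.* By invariance and conditioning, we may assume that the outliers are the image of a fixed configuration under a uniformly random orthogonal map. Put
$$B=k\log N_-,\qquad u=\sqrt{2(1+2\eta)B},\qquad \delta=\frac{\sqrt{3(d+k)}+u}{\sqrt{D-d}-\sqrt k-u}.$$
As $C_1\to\infty$, both $(d+k)/B$ and $B/D$ tend to zero uniformly. So for large $C_1$ the denominator is positive, and
$$\delta\le(1+2\eta)\sqrt{2B/D},\qquad\delta^2\le\eta.\tag{5.1}$$
Since $d+k\le D$, we have $\theta_k>0$ almost surely.

*Step 1: patterns.* A *pattern* is an ordered list of $d$ linearly independent inliers and at most $k$ linearly independent outliers, interleaved in any way. There are at most $2N_-^kN_0^d2^{d+k}$ patterns. Every chain consists of initial segments of some pattern, and every $k$-path is an initial segment of one.

Fix a pattern. Let $q_t$ be its Gram–Schmidt vectors, and let $j(t)$ count the inliers before position $t$. For a sequence $x=(x_0,\dots,x_d)$ in the unit ball of $\mathcal S_0$, put
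$$Z(x)^2=\sum_{t:\,a_t\in\mathcal A_-}\langle q_t,x_{j(t)}\rangle^2.$$

*Step 2: a net for entire sequences of residuals.* Let $e_1,\dots,e_d$ be the Gram–Schmidt basis of the pattern's inliers alone. For $\phi\in[0,\pi]^d$, define $x(\phi)$ by
$$x_d=0,\qquad x_{j-1}=\cos\phi_j\,e_j+\sin\phi_j\,x_j.$$
Given $b\in\mathcal S_0$, let $b_j=\sum_{i>j}\langle b,e_i\rangle e_i$. Choose $\cos\phi_j=\langle b,e_j\rangle/\|b_{j-1}\|$ whenever $b_{j-1}\neq0$. Then $x_j(\phi)=b_j/\|b_j\|$ whenever $b_j\ne0$.

Moreover,
$$\|x_{j-1}(\phi)-x_{j-1}(\phi')\|\le|\phi_j-\phi_j'|+\|x_j(\phi)-x_j(\phi')\|.$$
Approximating each angle within $\eta d^{-3/2}$ thus gives at most $(3d^{3/2}/\eta)^d$ sequences that approximate every $x(\phi)$ within $\eta/\sqrt d$ in each entry. Add the $d$ constant sequences $(e_i,\dots,e_i)$. The resulting net is deterministic and has at most $(4d^{3/2}/\eta)^d$ elements.

Call the pattern *good* if $Z\le\delta$ on this net and every chain of its initial segments has sum of squared cosines at most $\delta^2$.

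*Step 3: all patterns are good.* Goodness depends only on the spans of the initial segments. Their joint law is unchanged if the pattern's outliers are replaced by independent standard Gaussian vectors $g_t$, because in both cases orthonormalizing the outliers gives a uniform frame. Make this replacement.

Let $\sigma$ be the smallest singular value of the matrix with columns $P_0^\perp g_t$. Except with probability $e^{-u^2/2}$,
$$\sigma\ge\sqrt{D-d}-\sqrt k-u.$$

Consider a chain of initial segments. For each link containing $d_i\ge1$ inliers and $k_i\ge1$ outliers, let $G_i$ be the matrix of its outliers and $U_i$ the Gram–Schmidt basis of $P_{W_{i-1}}^\perp\operatorname{span}I_i$. Since $U_i$ depends only on earlier outliers, the matrices $X_i=U_i^\top G_i$ are independent and standard Gaussian.

Projecting onto $\mathcal S_0^\perp$ shows that $\|P_{W_{i-1}}^\perp G_ic\|\ge\sigma\|c\|$. Thus
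$$\cos\theta(I_i,O_i\mid W_{i-1})\le\|X_i\|/\sigma.$$
We have $\mathbb E\|X_i\|^2\le(\sqrt{d_i}+\sqrt{k_i})^2+1\le3(d_i+k_i)$. The function $(\sum_i\|X_i\|^2)^{1/2}$ is 1-Lipschitz, so it is at most $\sqrt{3(d+k)}+u$ except with probability $e^{-u^2/2}$.

Next fix $x$ in the net. At an outlier position $t$, let $P_t$ project onto the complement of the span of the preceding atoms. Since $P_tx_{j(t)}$ depends only on earlier outliers, we can write $\langle g_t,P_tx_{j(t)}\rangle=\xi_t\|P_tx_{j(t)}\|$ with independent standard normal $\xi_t$. Also, $q_t=P_tg_t/\|P_tg_t\|$ and $\|P_tg_t\|\ge\sigma$. Hence $Z(x)\le\|\xi\|/\sigma$, where $\|\xi\|\le\sqrt k+u$ except with probability $e^{-u^2/2}$.

The probability that some pattern is not good is therefore at most
$$2N_-^kN_0^d2^{d+k}\Big(1+2^{d+k+1}+(4d^{3/2}/\eta)^d\Big)e^{-(1+2\eta)B}.$$
For large $C_1$ this is at most $e^{-\eta B}$, since $d\le N_0$, $k\le B/\log C_1$ and $d\log(2N_0)\le B/C_1$.

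*Step 4: conclusion.* Suppose that all patterns are good. Then $\cos\theta_k\le\Lambda_k\le\delta$.

For each pattern, the constant sequences give $\sum_{t:\,a_t\in\mathcal A_-}\|P_0q_t\|^2\le d\delta^2$. Passing from the net to an arbitrary $\phi$ therefore costs at most $(\eta/\sqrt d)\sqrt d\,\delta$, and so $Z(x(\phi))\le(1+\eta)\delta$.

At an outlier of a $k$-path for $b$, we have $\langle q_t,v_{t-1}\rangle=\langle q_t,b_{j(t)}\rangle$. Lemma 2.3 gives $\|v_{t-1}\|\ge\sin\theta_k\|b_{j(t)}\|$, and $b_{j(t)}\ne0$ because $v_{t-1}\ne0$. Hence $\Psi\le(1+\eta)\delta/\sin\theta_k$.

By (4.1), both quantities in the lemma are at most $(1+\eta)\delta/(\sqrt k(1-\delta^2))$. Now use (5.1) and $(1+\eta)(1+2\eta)/(1-\eta)\le1+5\eta$. ∎

*Proof of Theorem 1.2(i).* Take $\eta=\varepsilon/50$, $C=\max(2C_1^2,2C_1/\eta)$ and $k=\lfloor D/(C_1\log N_-)\rfloor$. Then
$$D/C_1\ge k\log N_-\ge D/(2C_1)\ge C_1d\log(2N_0).$$
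So Lemma 5.1 applies, with failure probability at most $e^{-D/C}$. Since $2(1+5\eta)^2<2+\varepsilon$, its upper bound is less than $r_0$, and less than $r_0/9$ under the stronger hypothesis. The claims follow from Theorems 3.3 and 4.1 and $\cot\theta_k\le\Lambda_k/\sin^2\theta_k$. ∎

The proof uses $N_-$ only as an upper bound on the number of outliers, so it also covers smaller dictionaries.

### 5.2. Optimality of the threshold

We first show that the outliers' symmetric convex hull contains a ball of radius larger than $r_0$, an estimate of a type going back to Gluskin [Gl]. We then compare OMP with its run on a subdictionary, as in [TG].

*Proof of Theorem 1.2(ii).* Put $\rho^2=(2-\varepsilon/2)\log N_-/D$. As $C\to\infty$, the hypotheses force $D\to\infty$, $\rho\to0$ and $D\rho\to\infty$.

A coordinate of a uniform unit vector has density at least $\frac12(1-s^2)^{(D-3)/2}$ on $[-1,1]$. For large $C$, every unit vector $x$ and outlier $a$ therefore satisfy
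$$\mathbb P\big(|\langle a,x\rangle|\ge\rho+1/D\big)\ge\frac{(1-(\rho+2/D)^2)^{D/2}}D\ge\frac{N_-^{-1+\varepsilon/8}}D\ge\frac{D^2}{N_-}.$$
The sphere has a $1/D$-net of size at most $(3D)^D$. Except with probability $(3D)^De^{-D^2}\le1/D$, it follows that
$$\|A_-^\top v\|_\infty\ge\rho\|v\|\quad\text{for all }v\in\mathbb R^D.\tag{5.2}$$

Fix a unit vector $b\in\mathcal S_0$ with $\|A_0^\top b\|_\infty=r_0$. Every subspace-preserving representation $c$ satisfies $1=\langle b,Ac\rangle\le r_0\|c\|_1$. Under (5.2), $\rho b\in\operatorname{conv}(\pm\mathcal A_-)$, which gives a representation of norm at most $1/\rho<1/r_0$. Hence BP fails.

Now run OMP on $\mathcal A_-$ alone. It has at most $D$ nonzero residuals $v_t$. The law of each is invariant under orthogonal maps that fix $b$. Put $\kappa=\frac\varepsilon6\sqrt{\log N_-/D}$, so that $r_0+\kappa<\rho$. The cap bound in $b^\perp$ shows that
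$$|\langle a,v_t\rangle|\le(r_0+\kappa)\|v_t\|\quad\text{for all inliers }a\text{ and all }t,$$
except with probability $2N_0D\,N_-^{-\varepsilon^2/144}\le1/D$. Together with (5.2), this implies that OMP on the full dictionary makes the same selections. It selects no inlier, so it fails. ∎

### 5.3. Failure of the conditions of order one

We test the URC on the projection of one outlier. A similar obstruction to greedy sparse recovery appears in [D].

*Proof of Theorem 1.2(iii).* Any one outlier $a$ is uniform on the sphere. Put $v=P_0a$. Then $\langle a,v\rangle=\|P_0a\|^2$ has a beta distribution with mean $d/D$ and variance at most $2d/D^2$. By Chebyshev's inequality, it is at least $d/(2D)$ except with probability $8/d$.

By the cap bound,
$$\|A_0^\top v\|_\infty=\|A_0^\top a\|_\infty\le2\sqrt{\log N_0/D}$$
except with probability $2/N_0\le2/d$. The hypothesis says that $d/(2D)\ge2\sqrt{\log N_0/D}$. So the URC fails, and with it the G-UDC and G-USC. ∎

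## 6. Conclusions and Future Work

Subspace-preserving recovery does not require each outlier to be separated from the subspace by the covering radius. An averaged separation suffices, and for random outliers it reaches the threshold $D\cos^2\gamma_0\sim2\log N_-$ for both BP and OMP.

Several questions remain. We prove the threshold sharp when $N_-$ is at least a large power of $N_0D$, and we do not know whether the requirement $D\gtrsim d\log(2N_0)$ can be weakened for OMP. We give no efficient procedure for verifying the conditions at large $k$. As in [RVY], the data are assumed noiseless.
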